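\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ini}{{\rm ini}}
\newcommand{\smp}{{\rm smp}}
\newcommand{\sdp}{{\rm sdp}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}

\begin{document}

\title{Robust Data-Enabled Predictive Control with Sample-Wise Noise Bounds: Data Requirements and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust data-enabled predictive control (DeePC) when every output sample is known up to a fixed error bound. The exact uncertainty set for this noise model combines interval bounds with Hankel structure, whereas the four tractable formulations of Huang, Zhen, Lygeros, and D\"orfler keep at most one of the two. We determine the benefit and the cost of keeping both. Consider a stable single-input single-output (SISO) system without constraints, Hankel matrices of large depth $L$, an amplitude-limited experiment of length $T\ge16L$, and small noise. For the best experiment and the worst bounded trackable reference, the certified cost per step is of order $1+L^2/T$ times the squared noise bound. Hence $O(L^2)$ samples make this factor independent of the horizon. The same goal requires exponentially many samples with the interval set, the column-wise set, or white-noise excitation, and it is unattainable with the other two sets. On the computational side, a standard semi-definite relaxation solves the exact min-max problem within a factor $\pi/2$. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant, either in estimating the optimal cost or in finding a solution. This holds for every fixed nonzero SISO system with rational coefficients, when the horizon, data, reference, and input weight are part of the instance.
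\end{abstract}

\section{Introduction}\label{sec:intro}

A controller that is computed from measurements inherits their errors. For many sensors, the one reliable piece of information about these errors is a bound on each sample, given by a quantization step or an accuracy class. It is therefore important to know which performance can be certified from such a bound, how much data this takes, and how hard the certificate is to compute.

We consider these questions for data-enabled predictive control (DeePC)~\cite{coulson}, which builds on the \textit{Fundamental Lemma}~\cite{willems} and predicts with linear combinations of the columns of a data Hankel matrix. Noise in this type of predictor has been handled by regularization~\cite{berberich}, distributional robustness~\cite{coulsonDR}, and tubes~\cite{wang}. The role of the experiment has been studied through quantitative persistency of excitation~\cite{coulsonPE} and through input design for stochastic noise~\cite{iannelli}. Statistical performance limits are investigated in~\cite{he}.

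Our starting point is the robust DeePC framework of Huang, Zhen, Lygeros, and D\"orfler~\cite{huang}. It minimizes the worst-case cost over a set of data perturbations, and the optimal value bounds the cost realized on the system. Four uncertainty sets with tractable reformulations are given there. The \textit{interval} set bounds every matrix entry, but lets the copies of one sample in the Hankel matrix vary independently. The \textit{structured} set ties these copies together, but bounds only the total noise energy. The \textit{column-wise} and \textit{unstructured} sets have neither feature. The set that describes sample-wise bounded noise exactly has both features, and it is not among the four. This leads to the question of the present paper: what is gained by using the exact set, and at what computational price?

To answer it, we first compare the five sets by their \textit{noise amplification}, that is, the certified cost per step for a bounded trackable reference divided by the squared noise bound. We do so for stable single-input single-output (SISO) systems without constraints, amplitude-limited experiments of length $T$, Hankel depth $L$, and small noise. With the exact set, the best possible amplification is of order $1+L^2/T$ for large $L$ and $T\ge16L$, and an explicit frequency sweep attains it. With each of the other four sets it is at least of order $L/\ln T$, whatever the experiment. With high probability, the same lower bound holds for the exact set under white-noise excitation. The gain is thus exponential in the length of the experiment, but it requires changing the uncertainty set and the excitation together. We then show that the price is a factor $\pi/2$. The standard semi-definite relaxation achieves this factor, and unless $\mathrm P=\mathrm{NP}$ no polynomial-time algorithm improves it, for any fixed nonzero SISO system with rational coefficients. Table~\ref{tab:sets} summarizes the results.

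Both results have relatives in other fields. In worst-case identification of an impulse response of length $L$, the required experiment length is exponential for the $\ell_1$ norm~\cite{dahleh,poolla} and of order $L^2$ for the $H_\infty$ norm~\cite{harrison}. Those results concern different error criteria and arbitrary estimators. Here the two rates arise for one control cost, and the choice of the uncertainty set decides between them. On the computational side, semi-definite bounds for structured robust least squares are developed in~\cite{elghaoui,bental}, and the constant $\pi/2$ is due to Nesterov~\cite{nesterov}. Bri\"et, Regev, and Saket~\cite{briet} proved that it is optimal for maximizing $\|M\xi\|^2$ over a box when the matrix $M$ is arbitrary. In DeePC, $M$ is the convolution matrix of a single scalar sequence, and this sequence is chosen by the controller. We show that the same threshold holds under both restrictions, and also for finding a solution whose cost need not be reported.

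Section~II recalls robust DeePC, and Section~III introduces the exact set and its relaxation. Data requirements are derived in Section~IV and computational limits in Section~V. Section~VI concludes, and the hardness proof is given in the appendices.

\section*{Notation}
We write $[k]=\{1,\dots,k\}$. The symbols $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$, and $\|\cdot\|_F$ stand for the Euclidean, 1-, maximum, and Frobenius norms, and $\|x\|_Q^2=x^\top Qx$. The operator $\col$ stacks its arguments, $\boldsymbol1$ is a vector of ones, $\ii$ is the imaginary unit, and $\E$ is expectation. Unless stated otherwise, finite sequences are indexed from $0$ and extended by zeros. Convolution is denoted by $*$.

\begin{table*}[t]
\renewcommand\arraystretch{1.4}
\centering
\caption{Uncertainty sets covering sample-wise bounded noise. The last column refers to the setting of Section~\ref{sec:data}, with a stable system, large $L$, $T\ge16L$, $\varepsilon^2L\le1$, and the best experiment.}
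\label{tab:sets}
\begin{tabular}{c|cccc}
\hline
Set & Entry-wise bounds & Hankel structure & Tractability & Noise amplification\\ \hline
Unstructured \cite{huang} & no & no & conic quadratic & $\Omega(L)$\\
Column-wise \cite{huang} & no & no & conic quadratic & $\Omega(L/\ln T)$\\
Interval \cite{huang} & yes & no & convex quadratic & $\Omega(L/\ln T)$\\
Structured \cite{huang} & no & yes & semi-definite & $\Omega(L)$\\
Sample-wise & yes & yes & approximation threshold $\pi/2$ & $\Theta(1+L^2/T)$\\ \hline
\end{tabular}
\end{table*}

\section{Robust Data-Enabled Predictive Control}

\subsection{Preliminaries on the Fundamental Lemma}

Consider a controllable and observable system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $n$ states, $m$ inputs, and $p$ outputs. Let $N$ be the prediction horizon, let $T_\ini$ be at least the lag (observability index) of~\eqref{eq:sys}, and put $L=T_\ini+N$ and $H_c=T-L+1$. For a sequence $w$ of length $T\ge L$, the Hankel matrix $\Hk_L(w)$ has $L$ block rows, $H_c$ columns, and $(i,j)$ block $w_{i+j}$. Given a trajectory $(u^\dd,\bar y^\dd)$ of length $T$, every linear combination of the columns of
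\[
\Hk_L(u^\dd,\bar y^\dd):=\col(\Hk_L(u^\dd),\Hk_L(\bar y^\dd))
\]
is a trajectory. All trajectories of length $L$ arise in this way if and only if the matrix has rank $mL+n$~\cite{willems,markovsky}. We call this the \textit{rank condition}.

The subscripts P and F select the first $T_\ini$ and the last $N$ block rows. The most recent $T_\ini$ samples form the initial trajectory $(u_\ini,\bar y_\ini)$. Since $T_\ini$ is at least the lag, there is a matrix $K$ that maps any initial trajectory to the next $N$ outputs under zero input. As in~\cite{huang}, bars mark perfect outputs and hats mark measured ones.

\begin{assumption}\label{as:noise}
Inputs are recorded and applied exactly. Every entry of $\hat y^\dd-\bar y^\dd$ and of $\hat y_\ini-\bar y_\ini$ has modulus at most $\varepsilon>0$.
\end{assumption}

\subsection{Review of Robust DeePC}

Let $\xi=\col(\xi^\dd,\xi_\ini)\in\R^{n_\xi}$, where $n_\xi=p(T+T_\ini)$, and define
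\begin{align*}
\col(U_{\rm P},U_{\rm F})&=\Hk_L(u^\dd),\\
\col(Y_{\rm P}(\xi),Y_{\rm F}(\xi))&=\Hk_L(\hat y^\dd+\varepsilon\xi^\dd),\\
y_\ini(\xi)&=\hat y_\ini+\varepsilon\xi_\ini.
\end{align*}
For weights $R\succ0$, $Q\succeq0$, $\lambda_u,\lambda_y>0$ and references $r_u,r$, the cost of $g\in\R^{H_c}$ is
\begin{equation}\label{eq:cost}
\begin{split}
&\|U_{\rm F}g-r_u\|_R^2+\|Y_{\rm F}(\xi)g-r\|_Q^2\\
&+\lambda_u\|U_{\rm P}g-u_\ini\|^2+\lambda_y\|Y_{\rm P}(\xi)g-y_\ini(\xi)\|^2.
\end{split}
\end{equation}
The input reference $r_u$ is zero in~\cite{huang}, and we need it only in Section~\ref{sec:data}. The cost has the form
\[
\|(A^{(0)}+\Delta_A)g-(b^{(0)}+\Delta_b)\|^2,
\]
where $(\Delta_A,\Delta_b)$ depends linearly on $\xi$. The uncertainty sets of~\cite[Sec.~IV]{huang} are as follows.
\begin{itemize}
\item $\mathcal D_{\rm uns}$ bounds $\|[\Delta_A\ \Delta_b]\|_F$.
\item $\mathcal D_{\rm col}$ bounds the norm of each column of $[\Delta_A\ \Delta_b]$.
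\item $\mathcal D_{\rm int}$ bounds the modulus of each entry of $[\Delta_A\ \Delta_b]$.
\item $\mathcal D_{\rm struct}$ keeps the dependence on $\xi$ and bounds $\|\xi\|$.
\end{itemize}
The performance guarantee of~\cite{huang} requires the set to contain the actual noise. We therefore give each set the smallest bounds that cover all $\xi$ with $\|\xi\|_\infty\le1$. For example, $\mathcal D_{\rm struct}$ has radius $\sqrt{n_\xi}$.

For a set $\mathcal D_\bullet$, let $J_\bullet(g)$ be the worst-case cost. Let $\mathcal G_\bullet$ consist of those $g$ whose predicted input and output satisfy given polyhedral constraints for all perturbations in $\mathcal D_\bullet$. Robust DeePC solves
\begin{equation}\label{eq:minmax}
c_\bullet=\inf_{g\in\mathcal G_\bullet}J_\bullet(g)
\end{equation}
and applies the input $U_{\rm F}g$.

\section{Sample-Wise Uncertainties}

\subsection{The Exact Uncertainty Set}

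The perturbations permitted by Assumption~\ref{as:noise} form the \textit{sample-wise set}
\[
\mathcal D_\smp=\{\xi\in\R^{n_\xi}\mid\|\xi\|_\infty\le1\}.
\]
Each robust constraint is a linear inequality under box uncertainty, so $\mathcal G_\smp$ has an exact linear programming description~\cite{bental}. The difficulty lies in the cost. For a scalar output and $v\in\R^L$ we have $v^\top\Hk_L(\xi^\dd)g=(\xi^\dd)^\top(v*g)$. The largest effect of the noise on the prediction is thus $\varepsilon$ times the norm
\begin{equation}\label{eq:norm}
\|g\|_{(L)}:=\max_{\|\xi^\dd\|_\infty\le1}\|\Hk_L(\xi^\dd)g\|
=\max_{\substack{v\in\R^L\\ \|v\|=1}}\|v*g\|_1 .
\end{equation}
Taking a coordinate vector for $v$ shows that $\|g\|_1\le\|g\|_{(L)}$.

\subsection{Tractable Relaxation and Performance Guarantee}

Write~\eqref{eq:cost} as $\|E(g)\col(1,\xi)\|^2$, where the matrix $E(g)$ is affine in $g$. Consider the semi-definite program
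\begin{equation}\label{eq:sdp}
c_\sdp=\inf_{g\in\mathcal G_\smp,\,\tau}\left\{\boldsymbol1^\top\tau\ \middle|\
\begin{bmatrix}\diag(\tau)&E(g)^\top\\E(g)&I\end{bmatrix}\succeq0\right\},
\end{equation}
and let $J_\sdp(g)$ be the minimum over $\tau$ for fixed $g$. The following result collects the consequences of known tools that we need later.

\begin{proposition}\label{pr:sdp}
For every $g$,
\[
J_\smp(g)\le J_\sdp(g)\le\min\{\tfrac\pi2J_\smp(g),J_{\rm int}(g),J_{\rm struct}(g)\}.
\]
If $Q$ is diagonal, then also $J_{\rm int}(g)\le\min\{J_{\rm col}(g),J_{\rm uns}(g)\}$. The optimal values satisfy the same inequalities.

Moreover, suppose that Assumption~\ref{as:noise} holds and $\diag(\lambda_uI,\lambda_yI)\succeq K^\top QK$. Then the response $y_{\rm sys}$ of the system to $U_{\rm F}g$ satisfies
\[
\|U_{\rm F}g-r_u\|_R^2+\|y_{\rm sys}-r\|_Q^2\le2J_\sdp(g).
\]
\end{proposition}

\begin{proof}
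Write $E=E(g)$. By convexity and symmetry, $J_\smp(g)$ is the maximum of $x^\top E^\top Ex$ over sign vectors $x$. The constraint in~\eqref{eq:sdp} is equivalent to $\diag(\tau)\succeq E^\top E$. For every $M\succeq0$, the least trace of a diagonal matrix that dominates $M$ lies between $\max_{x_i=\pm1}x^\top Mx$ and $\pi/2$ times this maximum~\cite{nesterov}. This gives both comparisons with $J_\smp$.

The S-lemma provides $\alpha\ge0$ such that
\[
E^\top E\preceq\diag(J_{\rm struct}(g)-\alpha n_\xi,\ \alpha I_{n_\xi}),
\]
and the right-hand side has trace $J_{\rm struct}(g)$. Next, each row $e_i^\top$ of $E$ satisfies $e_ie_i^\top\preceq\|e_i\|_1\diag(|e_i|)$ by the Cauchy--Schwarz inequality. Hence $J_\sdp(g)\le\sum_i\|e_i\|_1^2$. This sum is at most $J_{\rm int}(g)$, because $\mathcal D_{\rm int}$ permits a different $\xi$ in each row.

If $Q$ is diagonal, then $\xi=\boldsymbol1$ maximizes the moduli of all entries of $[\Delta_A\ \Delta_b]$ at once. It follows that $\mathcal D_{\rm int}\subseteq\mathcal D_{\rm col}\cap\mathcal D_{\rm uns}$. Larger uncertainty sets have smaller feasible sets, so all inequalities carry over to the optimal values.

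The last claim is the argument of~\cite[Sec.~III-B]{huang}, which applies to every $g$. With $e_\ini=\col(u_\ini-U_{\rm P}g,\bar y_\ini-\bar Y_{\rm P}g)$, linearity gives $y_{\rm sys}=\bar Y_{\rm F}g+Ke_\ini$. Therefore
\[
\|y_{\rm sys}-r\|_Q^2\le2\|\bar Y_{\rm F}g-r\|_Q^2+2\|Ke_\ini\|_Q^2 .
\]
The realized cost is thus at most twice the value of~\eqref{eq:cost} at the $\xi\in\mathcal D_\smp$ that restores the perfect data.
\end{proof}

For diagonal $Q$, the certificate of~\eqref{eq:sdp} is thus at least as good as each of the four existing ones. In the next two sections we determine how much better it can be, and whether the factor $\pi/2$ can be reduced.

\section{Data Requirements for Robust DeePC}\label{sec:data}

In this section the system is SISO, there are no input/output constraints, $Q=R=I$, and $\lambda_u=\lambda_y=\lambda\ge1$. We call a trajectory \textit{admissible} if its input satisfies $|u_t|\le1$ and its initial state has norm at most one. An \textit{experiment} is an admissible trajectory of length $T$. A \textit{task} is an admissible trajectory of length $L$. Its first $T_\ini$ samples are the initial trajectory, and its last $N$ samples are the references $(r_u,r)$.

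With a perfect model every task has cost zero, so $c_\bullet$ is entirely due to the limitations of the data. The supremum of $c_\bullet/(L\varepsilon^2)$ over all tasks is the \textit{noise amplification}.

\subsection{Lower Bounds for Arbitrary Experiments}

\begin{theorem}\label{th:lower}
For every experiment and each of the five uncertainty sets, there is a task such that, for all measured outputs,
\begin{equation}\label{eq:lower}
c_\bullet/L\ge2^{-8}\min\{1,\varepsilon^2\kappa_\bullet\},
\end{equation}
where
\begin{gather*}
\kappa_{\rm uns}=\kappa_{\rm struct}=L,\qquad
\kappa_{\rm col}=\kappa_{\rm int}=\frac{L}{2\ln(2T)},\\
\kappa_\smp=\max\Big\{1,\frac{L^2}{4\pi T}\Big\}.
\end{gather*}
If the inputs $u^\dd_t\in[-1,1]$ are independent with zero mean, then with probability at least $1-1/T$, inequality~\eqref{eq:lower} also holds with $\kappa_\smp=L/(4\ln(2T))$, for the task given by the unit step response.
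\end{theorem}

\begin{proof}
Let $H=\Hk_L(u^\dd)$ and define
\begin{gather*}
\mathcal R_{\rm uns}(g)=\sqrt{LH_c}\|g\|,\quad
\mathcal R_{\rm col}(g)=\mathcal R_{\rm int}(g)=\sqrt L\|g\|_1,\\
\mathcal R_{\rm struct}(g)=\sqrt T\max_{\substack{v\in\R^L\\\|v\|=1}}\|v*g\|,\quad
\mathcal R_\smp(g)=\|g\|_{(L)}.
\end{gather*}
Since $\lambda\ge1$, the set $\mathcal D_\bullet$ contains a perturbation with $\Delta_b=0$ and $\|\Delta_Ag\|\ge\varepsilon\mathcal R_\bullet(g)$. Each set is symmetric and contains zero. For a task with input $u\in\R^L$, we therefore have
\[
J_\bullet(g)\ge\max\{\|Hg-u\|^2,\ \varepsilon^2\mathcal R_\bullet(g)^2\}.
\]
Suppose that $q\in\R^L$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:dual}
\|q\|_\infty\le1,\quad\|q\|_1\ge\tfrac L8,\quad|q^\top Hg|\le\gamma\mathcal R_\bullet(g)\ \ \forall g.
\end{equation}
Take the task with zero initial state and $u={\rm sgn}(q)$, where ${\rm sgn}(0)=1$. Then
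\[
\tfrac L8\le q^\top(u-Hg)+q^\top Hg\le(\sqrt L+\gamma/\varepsilon)\sqrt{J_\bullet(g)},
\]
which gives~\eqref{eq:lower} with $\kappa_\bullet=L/\gamma^2$. It remains to construct $q$.

A uniformly random sign vector $q$ satisfies $\E\|H^\top q\|^2\le LH_c$. By the sub-Gaussian maximal inequality, it also satisfies $\E\|H^\top q\|_\infty\le\sqrt{2L\ln(2T)}$. Hence~\eqref{eq:dual} can be met with $\gamma=1$ for $\mathcal D_{\rm uns}$, and with $\gamma^2=2\ln(2T)$ for $\mathcal D_{\rm col}$ and $\mathcal D_{\rm int}$. For $\mathcal D_\smp$, the choice $q=\boldsymbol1$ gives $\gamma^2=L$, because $\|Hg\|\le\|g\|_{(L)}$.

For the remaining bounds, let $L'=\lceil L/2\rceil$ and consider the window
\[
h_j=\sqrt{\tfrac2{L'+1}}\,\sin\tfrac{\pi(j+1)}{L'+1},\qquad0\le j<L'.
\]
Let $\nabla$ denote the first difference on $\mathbb Z$. Then $\|h\|=1$ and $\|\nabla h\|=2\sin\frac{\pi}{2L'+2}\le2\pi/L$. Moreover, $\|h\|_1^2\ge\|h\|_\infty^{-2}\ge L/4$. Put $h^\theta_j=h_je^{\ii\theta j}$ and $q^\theta=h^\theta*h^\theta$. The sequence $q^\theta$ has length at most $L$, and $|q^\theta_j|=(h*h)_j$. Thus $\|q^\theta\|_\infty\le1$ and $\|q^\theta\|_1\ge L/4$. Either its real part or its imaginary part satisfies the first two conditions in~\eqref{eq:dual}, so it suffices to bound $|(q^\theta)^\top Hg|$. Expanding the convolution gives
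\begin{equation}\label{eq:stft}
|(q^\theta)^\top Hg|\le\sum_{t=0}^{T-1}|f_\theta(t)|\,|(h^\theta*g)_t|,
\end{equation}
where $f_\theta(t)=\sum_sh_{s-t}e^{\ii\theta s}u^\dd_s$ for $t\in\mathbb Z$. For $\theta$ uniform on $[0,2\pi]$, Parseval's identity yields
\[
\E\|f_\theta\|^2=\|u^\dd\|^2\le T,\qquad
\E\|\nabla f_\theta\|^2\le\|\nabla h\|^2\,T.
\]
In particular, $\|f_\theta\|\le\sqrt T$ for some $\theta$. A real matrix has the same spectral norm on real and on complex vectors, so~\eqref{eq:stft} gives $\gamma=1$ for $\mathcal D_{\rm struct}$.

Every finitely supported sequence $f$ satisfies
\[
2\|f\|_\infty^2\le\sum_t\big||f(t+1)|^2-|f(t)|^2\big|\le2\|f\|\,\|\nabla f\|.
\]
By the Cauchy--Schwarz inequality, $\|f_\theta\|_\infty^2\le2\pi T/L$ for some $\theta$. Splitting $h^\theta$ into real and imaginary parts gives $\|h^\theta*g\|_1\le\sqrt2\|g\|_{(L)}$. Hence~\eqref{eq:stft} gives $\gamma^2=4\pi T/L$ for $\mathcal D_\smp$.

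For random inputs take $\theta=0$, so that $q=h*h\ge0$ and $u=\boldsymbol1$. By Hoeffding's inequality, $|f_0(t)|>\gamma$ has probability at most $2e^{-\gamma^2/2}$. A union bound over the $T$ terms in~\eqref{eq:stft}, with $\gamma^2=4\ln(2T)$, completes the proof.
\end{proof}

The argument for $\mathcal D_{\rm int}$ uses only the bound on the entries of $H$. It therefore applies equally to Page and trajectory matrices with at most $T$ columns, for which the interval set is exact.

\subsection{An Order-Optimal Experiment}

Let $T\ge16L$. Let $M$ be the smallest power of two with $M\ge2L$, let $n_s$ be the largest power of two not exceeding $\min\{M,T/(4M)\}$, and put $F=M/n_s$. Then
\begin{equation}\label{eq:F}
F\le M<4L,\qquad F\le\max\{1,128L^2/T\}.
\end{equation}
We divide the frequency indices $0,\dots,M-1$ into $n_s$ bands $\mathcal B_b$, each consisting of $F$ consecutive indices. The Rudin--Shapiro signs $s_0,\dots,s_{F-1}\in\{\pm1\}$ satisfy $|\sum_ks_ke^{\ii k\theta}|\le\sqrt{2F}$ for all $\theta$~\cite{rudin}. Their use in multisine signals goes back to~\cite{boyd}. Extend them periodically and set
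\[
z_b(t)=\frac1{\sqrt{2F}}\sum_{k\in\mathcal B_b}s_ke^{2\pi\ii kt/M}.
\]
The \textit{sweep} applies, for each band in turn, the signal ${\rm Re}\,z_b(t)$ for $0\le t<2M$ and then the signal ${\rm Im}\,z_b(t)$ for $0\le t<2M$. Any remaining inputs are zero. The sweep has amplitude at most one and does not depend on the system. For $T\ge64L^2$ we have $F=1$, and it is a stepped sine.

\begin{theorem}\label{th:upper}
Let $A$ be Schur stable. There are constants $C_0$ and $L_0$, depending only on the system, such that the following holds for $L\ge L_0$, $T\ge16L$, and any experiment whose input is the sweep. Every trajectory of length $L$, with initial state $x$ and input $u$, equals $\Hk_L(u^\dd,\bar y^\dd)g$ for some $g$ with
\begin{equation}\label{eq:qfl}
\|g\|_{(L)}^2\le C_0(1+L^2/T)(\|x\|^2+\|u\|^2).
\end{equation}
Moreover, under Assumption~\ref{as:noise}, every task satisfies
\begin{equation}\label{eq:upper}
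c_\smp/L\le c_\sdp/L\le C_0\lambda\varepsilon^2(1+L^2/T).
\end{equation}
\end{theorem}

\begin{proof}
We first reproduce an arbitrary input $\tilde u\in\R^{2L}$. Pad it with zeros to length $M$ and write $\tilde u_t=\sum_{k=0}^{M-1}\alpha_ke^{2\pi\ii kt/M}$, so that $\|\alpha\|=\|\tilde u\|/\sqrt M$. For $0\le j<M$ let
\[
\gamma_b(j)=\frac{\sqrt{2F}}M\sum_{k\in\mathcal B_b}s_k\alpha_ke^{-2\pi\ii kj/M}.
\]
Orthogonality gives $\sum_b\sum_jz_b(t+j)\gamma_b(j)=\tilde u_t$ for $0\le t<M$. Define $\tilde g\in\R^{T-2L+1}$ by placing ${\rm Re}\,\gamma_b$ and $-{\rm Im}\,\gamma_b$ on the first $M$ positions of the two blocks of band $b$, with zeros elsewhere. Then $\tilde g$ is linear in $\tilde u$, and $\Hk_{2L}(u^\dd)\tilde g=\tilde u$.

For a unit vector $v\in\R^{2L}$, put $V_{t,k}=\sum_{j=0}^{M-1}v_{t-j}e^{-2\pi\ii kj/M}$. Parseval's identity gives $\sum_k|V_{t,k}|^2\le M$, and hence
\[
\sum_b|(v*\gamma_b)_t|\le\frac{\sqrt{2F}}M\sum_k|\alpha_k||V_{t,k}|\le\frac{\sqrt{2F}}M\|\tilde u\|.
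\]
At most $2M$ values of $t$ contribute, and separating real and imaginary parts costs a factor $\sqrt2$. By~\eqref{eq:norm},
\begin{equation}\label{eq:input}
\|\tilde g\|_1\le\|\tilde g\|_{(2L)}\le4\sqrt F\|\tilde u\|.
\end{equation}

We next match the initial state. Below, $O(\cdot)$ hides constants that depend only on the system. Given $(x,u)$, take $\tilde u=\col(0_{L-n},u^x,u)$, where $u^x\in\R^n$ steers the zero state to $x$. The trajectory $\Hk_{2L}(u^\dd,\bar y^\dd)\tilde g$ has input $\tilde u$ and initial state $\sum_j\tilde g_jx^\dd_j$, where $x_j^\dd$ are the states of the experiment. Its state at time $L$ is therefore
\[
x'=x+A^L\sum\nolimits_j\tilde g_jx^\dd_j.
\]
Stability gives $\|x^\dd_j\|=O(1)$. By~\eqref{eq:F} and~\eqref{eq:input}, the linear map $(x,u)\mapsto(x',u)$ differs from the identity by $O(\sqrt L\|A^L\|)$ in norm. This is at most $1/2$ for $L\ge L_0$, so the map has an inverse of norm at most two. Apply the construction to the preimage of the desired pair, and let $g=\col(0_L,\tilde g)$. For every sequence $w$, the vector $\Hk_L(w)g$ consists of the last $L$ entries of $\Hk_{2L}(w)\tilde g$. Thus $g$ produces the desired trajectory and $\|g\|_{(L)}\le\|\tilde g\|_{(2L)}$, which proves~\eqref{eq:qfl}.

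For a task, this $g$ has zero cost on the perfect data. Every output sample allowed by $\mathcal D_\smp$ lies within $2\varepsilon$ of the perfect one, so
\[
J_\smp(g)\le4\lambda\varepsilon^2\big(\|g\|_{(L)}+\sqrt{T_\ini}\big)^2.
\]
Since $\|x\|^2+\|u\|^2\le L+1$, Proposition~\ref{pr:sdp} gives~\eqref{eq:upper} after enlarging $C_0$.
\end{proof}

For fixed $\lambda$ and $\varepsilon^2L\le1$, Theorems~\ref{th:lower} and~\ref{th:upper} give the last column of Table~\ref{tab:sets}. With $\mathcal D_\smp$, an experiment length of order $L^2$ is necessary and sufficient for the amplification to stay bounded as $L$ grows. With $\mathcal D_{\rm int}$ or $\mathcal D_{\rm col}$, and also under white-noise excitation, the length must be exponential in $L$. With $\mathcal D_{\rm uns}$ or $\mathcal D_{\rm struct}$ no length suffices.

For a stable system, $K$ can be chosen with norm bounded independently of the horizon. A fixed $\lambda$ therefore turns~\eqref{eq:upper} into a bound on the realized cost through Proposition~\ref{pr:sdp}. The lower bounds, in contrast, concern what~\eqref{eq:minmax} certifies. They do not rule out a small realized cost under benign noise, or better certificates from methods that use the system order.

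\section{Computational Limits of Robust DeePC}\label{sec:hard}

Since $\sqrt{J_\smp(g)}=\max_{\|v\|=1}\|E(g)^\top v\|_1$, restricting $v$ to a fine net of the sphere yields a linear program of any prescribed relative accuracy. Its size is exponential in $L$. One might hope that the convolution structure in~\eqref{eq:norm} allows an efficient method that improves on~\eqref{eq:sdp}, at least for simple systems. The following result shows that it does not.

\begin{theorem}\label{th:hard}
Fix $\delta>0$, a SISO system~\eqref{eq:sys} with rational matrices and nonzero transfer function, an integer $T_\ini\ge\max\{n,1\}$, and rational $\lambda_u,\lambda_y>0$. Consider problem~\eqref{eq:minmax} for $\mathcal D_\smp$ without constraints and with $\varepsilon=1$, $Q=I$, $R=\varrho I$, and $r_u=0$. An instance consists of $N$ and rational $\varrho>0$, $r$, and data that satisfy Assumption~\ref{as:noise} and the rank condition. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does either of the following on all instances:
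\begin{enumerate}
\item[(a)] return a number $c$ with $c_\smp\le c\le(\frac\pi2-\delta)c_\smp$;
\item[(b)] return a vector $g$ with $J_\smp(g)\le(\frac\pi2-\delta)c_\smp$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{ap:proof}.
\end{proof}

On these instances $\|g\|_1^2\le J_\smp(g)$ and $c_\smp\ge\lambda_y$. The ellipsoid method therefore solves~\eqref{eq:sdp} to any fixed relative accuracy in polynomial time, and both tasks become possible with $\frac\pi2+\delta$ in place of $\frac\pi2-\delta$. Note that (b) does not follow from (a), since an algorithm might find a good $g$ without being able to evaluate its cost.

The proof encodes a combinatorial problem in the spectrum of the data. Successive blocks of $g$ act as filters, each of which passes a small set of square waves. If the problem has a solution, then there is one $v$ in~\eqref{eq:norm} from which every filter extracts a single square wave, whose mean modulus equals its root mean square. Otherwise, for every $v$, the overall ratio of these two quantities is essentially at most the Gaussian value $\sqrt{2/\pi}$. The instances use designed data, long horizons, and a small input weight, so the theorem makes no claim about typical data.

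In operation, only the input $U_{\rm F}g$ is needed. With redundant actuators, even its first sample is hard to compute.

\begin{corollary}\label{co:input}
For every $\delta>0$ there is $k$ with the following property. Consider the system $y_t=u_{1,t}+\dots+u_{k,t}$ with $T_\ini=0$, and otherwise the setting of Theorem~\ref{th:hard}. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a vector that is the first input sample of $U_{\rm F}g$ for some $g$ with $J_\smp(g)\le(\frac\pi2-\delta)c_\smp$.
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{ap:proof}.
\end{proof}

\section{Conclusions}

We studied robust DeePC with the uncertainty set that describes sample-wise bounded output noise exactly. For stable SISO systems without constraints, this set and a stepped sine of quadratic length give a noise amplification that does not grow with the horizon. For small noise, the four earlier sets need exponentially long experiments for this, or cannot achieve it. The benefit is retained by a semi-definite relaxation that loses at most a factor $\pi/2$, and no polynomial-time method has a better worst-case constant unless $\mathrm P=\mathrm{NP}$. The dependence of the data requirement on the numbers of inputs and outputs, and the effect of active constraints, remain open.

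\appendices

\section{Auxiliary Results}\label{ap:aux}

We use three published results.

\textbf{(F1)} There are $\delta_0>0$ and a polynomial-time map from Boolean formulas to 5-regular graphs with the following property. A satisfiable formula gives a 3-colorable graph. For an unsatisfiable formula, every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic~\cite{fhks}.

\textbf{(F2)} In the coloring game, one player receives a uniform edge and assigns distinct colors to its endpoints. The other receives a uniform endpoint of this edge and colors it. They win if they agree. In the unsatisfiable case of (F1), they win with probability at most $1-\delta_0/2$. By the parallel repetition theorem~\cite{raz}, for every $\delta_1>0$ there is a constant $\ell$ such that, in this case, they win all of $\ell$ independent simultaneous copies with probability at most $\delta_1$.

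\textbf{(F3)} Suppose that, for some fixed $k$, a polynomial-time algorithm maps any $k$ formulas to a vector in $\{0,1\}^k$ that differs from their satisfiability vector. Then $\mathrm P=\mathrm{NP}$~\cite{ogihara,beigel,agrawal}.

The first lemma uses Feige's multi-prover construction with random partitions~\cite{feige}, together with the color symmetry exploited in~\cite{fhks}. Our reduction requires the analytic soundness property (iii).

\begin{lemma}\label{le:sets}
Fix $\eta>0$ and $k\ge1$. There are a constant $d_0$ and a polynomial-time algorithm that maps formulas $\mathcal F_1,\dots,\mathcal F_k$ to a finite set $\Omega$, a number $\mu\in(0,1]$, and sets $S_{s,j}\subseteq\Omega$ of size at most $d_0$, for $s\in[k]$ and $j\in[n_b]$, with the following properties.
\begin{enumerate}
\item[(i)] For each $s$, every $\omega\in\Omega$ lies in $S_{s,j}$ for exactly $\mu n_b$ indices $j$.
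\item[(ii)] There is a random set $X\subseteq\Omega$ of size $1/\mu$ that contains each $\omega$ with probability $1/(\mu|\Omega|)$, and that satisfies $|X\cap S_{s,j}|=1$ for all $j$ whenever $\mathcal F_s$ is satisfiable.
\item[(iii)] If $\mathcal F_s$ is unsatisfiable, then all independent, symmetric, square-integrable real random variables $Z_\omega$ satisfy
\[
\frac1{n_b}\sum_j\E\Big|\sum_{\omega\in S_{s,j}}\!Z_\omega\Big|\le\Big(\sqrt{\tfrac2\pi}+\eta\Big)\Big(\mu\sum_{\omega\in\Omega}\E Z_\omega^2\Big)^{\frac12}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $\nu$ and $\ell$ are chosen at the end. Apply (F1) to obtain graphs $G_1,\dots,G_k$. By taking disjoint copies, we may assume that they have the same size. A \textit{question} is a list of $\ell$ edges from each graph. An \textit{answer} assigns an ordered pair of distinct colors to each of the $k\ell$ positions of the list. Let $\mathcal Q$ and $\Sigma$ be the sets of questions and answers, and put
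\[
\Omega=[\nu]\times\mathcal Q\times\Sigma,\qquad\mu=1/(\nu|\mathcal Q|).
\]

For given $s$, make the following random choices. Draw a uniform list $\mathbf v$ of $\ell$ vertices of $G_s$. Draw $\mathbf e_1,\dots,\mathbf e_\nu$ independently and uniformly among the questions whose edges from $G_s$ are incident to $\mathbf v$, position by position. Finally, draw a uniform map $\iota:[3]^\ell\to[\nu]$. Let ${\rm pr}_i(\alpha)\in[3]^\ell$ be the colors that the answer $\alpha$ to $\mathbf e_i$ gives to $\mathbf v$, and form the set
\[
\{(i,\mathbf e_i,\alpha)\mid i\in[\nu],\ \alpha\in\Sigma,\ \iota({\rm pr}_i(\alpha))=i\}.
\]
By regularity, all outcomes of these choices are equally likely. Their number $n_b$ is polynomial and independent of $s$. The sets $S_{s,j}$ are the resulting sets, listed with multiplicity. Their size is at most $d_0=\nu6^{k\ell}$. Each $\mathbf e_i$ is uniform on $\mathcal Q$, which gives (i).

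For (ii), fix a proper coloring of each 3-colorable graph. Apply an independent uniform permutation of the colors in each of its $\ell$ positions, and answer accordingly. In the positions of the other graphs, answer independently and uniformly. This assigns to each question $\mathbf e$ an answer $\alpha(\mathbf e)$ that is uniform on $\Sigma$. Let $X=\{(i,\mathbf e,\alpha(\mathbf e))\mid i\in[\nu],\mathbf e\in\mathcal Q\}$. If $\mathcal F_s$ is satisfiable, then ${\rm pr}_i(\alpha(\mathbf e_i))$ does not depend on $i$. Exactly one $i$ equals its image under $\iota$, which proves (ii).

For (iii), condition on $\mathbf v,\mathbf e_1,\dots,\mathbf e_\nu$. For $b\in[3]^\ell$ define
\[
Y_{i,b}=\sum_{\alpha:\,{\rm pr}_i(\alpha)=b}Z_{(i,\mathbf e_i,\alpha)},\qquad m_{i,b}=\E Y_{i,b}^2,
\]
and put $\varsigma^2=\nu^{-1}\sum_{i,b}m_{i,b}$. The variables $Y_{i,b}$ are independent and symmetric, and the sum to be bounded is $Y=\sum_bY_{\iota(b),b}$. If $\varsigma=0$ then $Y=0$, so assume that $\varsigma>0$.

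Let strategy $i$ answer a question $\mathbf e$ by $\alpha$ with probability proportional to $\E Z_{(i,\mathbf e,\alpha)}^2$, and arbitrarily if all these numbers vanish. Let $\mathcal A_{ii'}\in[0,1]$ be the probability that independent answers of strategy $i$ to $\mathbf e_i$ and of strategy $i'$ to $\mathbf e_{i'}$ agree on $\mathbf v$. Put $\mathcal A=\sum_{i\ne i'}\mathcal A_{ii'}$. Since $\sum_bm_{i,b}\le\nu\varsigma^2$, we have
\[
\sum\nolimits_bm_{i,b}m_{i',b}\le\nu^2\varsigma^4\mathcal A_{ii'}.
\]
For $t>0$ let $x_b=\nu^{-1}\sum_i(1-\E\cos tY_{i,b})\in[0,2]$. Each term in parentheses is at most $\min\{2,t^2m_{i,b}/2\}$. Separating the terms with $i=i'$ in $x_b^2$, we obtain
\[
\sum_bx_b\le\frac{\varsigma^2t^2}2,\qquad\sum_bx_b^2\le\frac{\varsigma^2t^2}\nu+\frac{\varsigma^4t^4}4\mathcal A.
\]
On $[0,2]$, both $1-x$ and $e^{-x}$ have modulus at most one, and they differ by at most $x^2/2$. Averaging over $\iota$ and the $Z_\omega$ thus gives
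\[
\E\cos tY=\prod_b(1-x_b)\ge e^{-\varsigma^2t^2/2}-\frac12\sum_bx_b^2.
\]
We now use the identity $\E|Y|=\frac2\pi\int_0^\infty(1-\E\cos tY)t^{-2}dt$, as in~\cite{haagerup}. Apply the last inequality for $t\le\tau/\varsigma$, and the bound $1-\E\cos tY\le2$ for $t>\tau/\varsigma$. For every $\tau>0$, this yields
\begin{equation}\label{eq:absmoment}
\E|Y|\le\varsigma\Big(\sqrt{\tfrac2\pi}+\frac2\tau+\frac\tau\nu+\tau^3\mathcal A\Big).
\end{equation}

It remains to remove the conditioning. We have $\E\varsigma^2=\mu\sum_\omega\E Z_\omega^2$. For $i\ne i'$ we also have $\E\mathcal A_{ii'}\le\delta_1$ by (F2). Indeed, the edge player can complete the received edges to a random question and use strategy $i$. The vertex player can draw $\mathbf e_{i'}$ given $\mathbf v$ and use strategy $i'$. They then win with probability $\E\mathcal A_{ii'}$. By the Cauchy--Schwarz inequality,
\[
\E[\varsigma\mathcal A]\le\nu^2\sqrt{\delta_1}\,(\E\varsigma^2)^{1/2}.
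\]
Choose $\tau$, then $\nu$, and then $\delta_1$ and $\ell$, such that $2/\tau+\tau/\nu+\tau^3\nu^2\sqrt{\delta_1}\le\eta$. Averaging~\eqref{eq:absmoment} proves (iii).
\end{proof}

The second lemma replaces independent random variables by periodic signals. Let $\mathcal T_d$ be the real span of $\cos(l\,\cdot)$ and $\sin(l\,\cdot)$ for odd $l\in[d]$. If $\phi\in\mathcal T_d$ and $\Theta$ is uniform on $[0,2\pi]$, then $\phi(\Theta)$ is symmetric, because $\phi(\cdot+\pi)=-\phi$.

\begin{lemma}\label{le:freq}
Fix $\eta>0$, $d$, and $d_0$. Given a finite set $\Omega$, one can compute in polynomial time positive integers $f_\omega$ ($\omega\in\Omega$) and $N_0$, all polynomially bounded in $|\Omega|$, such that the following holds for $N\ge N_0$ and $\theta_\omega=2\pi f_\omega/N$.
\begin{enumerate}
\item[(i)] The numbers $\pm l\theta_\omega$, for $l\in[d]$ and $\omega\in\Omega$, are distinct modulo $2\pi$.
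\item[(ii)] Let $S\subseteq\Omega$ with $|S|\le d_0$, and let $\Phi=\sum_{\omega\in S}\phi_\omega(\Theta_\omega)$, where $\phi_\omega\in\mathcal T_d$ and the $\Theta_\omega$ are independent and uniform. Then
\[
\frac1N\sum_{t=0}^{N-1}\Big|\sum_{\omega\in S}\phi_\omega(\theta_\omega t)\Big|\le\E|\Phi|+2\eta(\E\Phi^2)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a polynomial $P$ of degree at most $d_1$, where $d_1\ge2$, with $|P(x)-|x||\le\eta$ for $|x|\le\sqrt{2dd_0}$. Let $d_2=dd_1$. Choose the $f_\omega$ one after another, each as small as possible, so that $c^\top f\ne0$ for all integer vectors $c$ with $0<\|c\|_1\le d_2$. At most $d_2(2|\Omega|+1)^{d_2}$ values are excluded in each step. For $N\ge N_0:=d_2\max_\omega f_\omega+1$, none of these numbers $c^\top f$ is divisible by $N$. This gives (i).

For (ii), normalize to $\E\Phi^2=1$. Since $\Phi$ contains at most $2dd_0$ complex exponentials, $|\Phi|\le\sqrt{2dd_0}$ everywhere. The function $P(\Phi)$ is a linear combination of terms $e^{\ii c^\top\Theta}$ with $\|c\|_1\le d_2$. Its expectation therefore equals its average over the $N$ points $\Theta_\omega=\theta_\omega t$. Replacing $P$ by the modulus changes each side by at most $\eta$.
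\end{proof}

\section{Proofs of Theorem~\ref{th:hard} and Corollary~\ref{co:input}}\label{ap:proof}

Fix a small rational $\eta\in(0,1/2)$ and an integer $k$. We map $k$ formulas to one instance. In this appendix, $O(\cdot)$ hides constants that depend only on the system, $T_\ini$, $\lambda_u$, and $\lambda_y$. In particular, they do not depend on $\eta$ or $k$. We write $J=J_\smp$.

\subsection{Choice of Parameters}

Let $\psi\in\mathcal T_d$ be a Fej\'er mean of the square wave ${\rm sgn}(\sin(\cdot))$. Then $|\psi|\le1$, and for a sufficiently large constant $d$ its mean square $\beta$ is at least $1-\eta$. Its autocorrelation
\[
\vartheta(x)=\frac1{2\pi}\int_0^{2\pi}\psi(x')\psi(x'+x)\,dx'
\]
belongs to $\mathcal T_d$. It is a sum of cosines whose coefficients are nonnegative and add up to $\vartheta(0)=\beta\le1$. Apply Lemmas~\ref{le:sets} and~\ref{le:freq}.

Write the transfer function as $P_y/P_u$, with coprime rational polynomials and $\deg P_u=n$, and let $\sigma$ be the forward shift. By the controller canonical form, the trajectories of length $L$ are exactly the pairs $(P_u(\sigma)z,P_y(\sigma)z)$ with $z\in\R^{L+n}$. Since $P_y\ne0$ has degree at most $n$, there are $c_0,\bar\theta>0$ such that $|P_y(e^{\ii\theta})|\ge c_0\theta^n$ for $0<\theta\le\bar\theta$.

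Choose a polynomially bounded horizon $N\ge N_0$ such that
\begin{equation}\label{eq:N}
2dd_0\le\eta\sqrt{\mu N}\qquad\text{and}\qquad d\,\theta_\omega\le\bar\theta\quad\forall\omega.
\end{equation}
In particular, $N\ge\eta^{-2}$. Dividing each harmonic by the corresponding value of $P_y$ gives sequences $\zeta_\omega$, of the form $\phi(\theta_\omega t)$ with $\phi\in\mathcal T_d$, such that
\[
(P_y(\sigma)\zeta_\omega)(t)=\vartheta(\theta_\omega t),\qquad|\zeta_\omega(t)|=O(N^n).
\]
Let $W$ be the smallest multiple of $N$ with $W\ge d_0N^{n+2}/\eta+L+n$. Define
\[
V=n_bW\sqrt{\mu N},\qquad \Gamma=n_bW\mu|\Omega|\beta.
\]
Lemma~\ref{le:sets}(ii) implies $\mu|\Omega|\ge1$, and therefore
\begin{equation}\label{eq:scales}
\sqrt N\le\eta V,\qquad V\le2\eta N\Gamma.
\end{equation}

\subsection{Construction of the Instance}

We index the data from time $-T_\ini$, so that the $i$th predicted output is $\sum_{t\ge0}\hat y^\dd_{t+i}g_t$ for $0\le i<N$. Starting at time $0$, allocate consecutive \textit{blocks} of length $5W$, one for each set $S_{s,j}$. The blocks with first index $s$ form \textit{segment} $s$. If $t$ has position $t'\in[0,5W)$ in a block, let $S(t)$ be the set of that block and let
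\[
\chi_t=\min\{1,\ t'/W,\ 5-t'/W\}.
\]
Outside the blocks, let $\chi_t=0$ and $S(t)=\emptyset$.

Suppose that each block is assigned a function on $\mathbb Z$ bounded in modulus by $B_0$. Let $\Psi_t$ be the function of the block containing $t$, and let $\Psi_t=0$ outside the blocks. Then, for $i\ge0$,
\begin{equation}\label{eq:freeze}
|\chi_{t+i}\Psi_{t+i}(t+i)-\chi_t\Psi_t(t+i)|\le B_0\,i/W.
\end{equation}
Within one block this is the Lipschitz property of $\chi$. Otherwise, $\chi$ vanishes somewhere in $[t,t+i]$, so that $\chi_t+\chi_{t+i}\le i/W$.

Define
\[
z_t=N\chi_t\sum_{\omega\in S(t)}\zeta_\omega(t),\qquad a_t=\chi_t\sum_{\omega\in S(t)}\vartheta(\theta_\omega t).
\]
On the blocks, let $\tilde z_t$ be a rational number within $\eta$ of $z_t$, and let $\tilde z_t=0$ for $t<0$. After the last block, append $L+n$ zeros, one sample equal to $\eta$, and $L+n$ further zeros. The data are
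\[
u^\dd=P_u(\sigma)\tilde z,\qquad\hat y^\dd=\bar y^\dd=P_y(\sigma)\tilde z.
\]
The isolated sample gives $\Hk_{L+n}(\tilde z)$ full row rank, so the rank condition holds. By~\eqref{eq:freeze} and the choice of $W$,
\begin{equation}\label{eq:ydata}
\hat y^\dd_t=Na_t+O(\eta)\qquad\text{for all }t.
\end{equation}

For $S\subseteq\Omega$ let
\[
\mathcal K_S(t)=2\sum_{\omega\in S}\ \sum_{l\in[d]\text{ odd}}\cos(l\theta_\omega t).
\]
By Lemma~\ref{le:freq}(i), cyclic convolution with $\mathcal K_S/N$ is the orthogonal projection onto the $N$-periodic sequences $\sum_{\omega\in S}\phi_\omega(\theta_\omega t)$ with $\phi_\omega\in\mathcal T_d$. For $s\in[k]$, let $g^s_t=\mathcal K_{S(t)}(t)$ if $t$ has position in $[2W,3W)$ in a block of segment $s$, and let $g^s_t=0$ otherwise. By~\eqref{eq:N},
\begin{equation}\label{eq:l1}
\|g^s\|_1\le2dd_0n_bW\le\eta V.
\end{equation}
If $g^s_t\ne0$ and $-T_\ini\le i<N+n$, then $t+i$ lies in the same block as $t$ and $\chi_{t+i}=1$. For these $i$, the projection property and Lemma~\ref{le:sets}(i) give
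\begin{equation}\label{eq:target}
\sum_tz_{t+i}\,g^s_t=NW\mu n_b\sum_{\omega\in\Omega}\zeta_\omega(i)=:z^\star_i,
\end{equation}
which does not depend on $s$. Let $\tilde z^\star$ be an integer sequence within distance one of $z^\star$ in each entry. Then $(P_u(\sigma)\tilde z^\star,P_y(\sigma)\tilde z^\star)$ is a trajectory of length $L$. Take its first $T_\ini$ samples as the initial trajectory, measured without error, and its last $N$ outputs as $r$. Assumption~\ref{as:noise} holds, and
\begin{equation}\label{eq:r0}
r_0=N\Gamma+O(1).
\end{equation}
Finally, let $\varrho=(Nn_bW\|u^\dd\|_\infty)^{-2}$. By~\eqref{eq:l1}, $\varrho\|U_{\rm F}g^s\|^2\le1$ for all $s$. The instance is computable in polynomial time.

\subsection{Upper Bound from an Unsatisfiable Formula}

We claim that
\begin{equation}\label{eq:no}
\mathcal F_s\text{ unsatisfiable}\ \Longrightarrow\ c_\smp\le\big(\tfrac2\pi+O(\eta)\big)V^2.
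\end{equation}
Let $v\in\R^N$ be a unit vector. Let $\phi_\omega(\theta_\omega t)$, with $\phi_\omega\in\mathcal T_d$, be its orthogonal projection onto the odd harmonics of $\theta_\omega$ up to order $d$. With $Z_\omega=\phi_\omega(\Theta_\omega)$, Bessel's inequality gives $\sum_\omega\E Z_\omega^2\le1/N$.

The sequence $v*g^s$ is supported on the positions $[2W,3W+N)$ of the blocks of segment $s$. On the positions $[2W+N,3W)$, which comprise whole periods, it equals $N\sum_{\omega\in S(t)}\phi_\omega(\theta_\omega t)$. On the other $2N$ positions of each block, its modulus is at most $2dd_0\sqrt N$. Write $\Phi_j=\sum_{\omega\in S_{s,j}}Z_\omega$. By Lemma~\ref{le:freq}(ii),
\begin{align*}
\|v*g^s\|_1\le{}&WN\sum_j\Big(\E|\Phi_j|+2\eta(\E\Phi_j^2)^{1/2}\Big)\\
&+4dd_0n_bN^{3/2}.
\end{align*}
By Lemma~\ref{le:sets}(i), the average of $\E\Phi_j^2$ over $j$ is at most $\mu/N$. By Lemma~\ref{le:sets}(iii), the average of $\E|\Phi_j|$ is at most $(\sqrt{2/\pi}+\eta)\sqrt{\mu/N}$. The last term is $O(\eta)V$ by~\eqref{eq:N} and the choice of $W$. Hence
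\[
\|g^s\|_{(N)}\le\big(\sqrt{2/\pi}+O(\eta)\big)V.
\]

Now evaluate~\eqref{eq:cost} at $g^s$ and any $\xi\in\mathcal D_\smp$. By~\eqref{eq:target}, the $i$th future output residual equals
\[
\sum\nolimits_t\big(\xi^\dd+P_y(\sigma)(\tilde z-z)\big)_{t+i}\,g^s_t+O(1).
\]
The vector of these residuals therefore has norm at most $(1+O(\eta))\|g^s\|_{(N)}+O(\sqrt N)$. In the same way, each of the $2T_\ini$ past residuals is $O(\|g^s\|_1+1)$. The input cost is at most one. Together with~\eqref{eq:scales} and~\eqref{eq:l1}, this proves~\eqref{eq:no}.

\subsection{Lower Bound from the Satisfiable Formulas}

For arbitrary $g\in\R^{H_c}$, define the weight of segment $s$ by
\[
w_s(g)=\frac1\Gamma\sum_{t\in\text{segment }s}a_tg_t,
\]
and let $\mathcal S=\{s\mid\mathcal F_s\text{ is satisfiable}\}$. We claim that $J(g)\le V^2$ implies
\begin{gather}
\sum\nolimits_{s\in[k]}w_s(g)=1+O(\eta),\label{eq:sum}\\
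\sqrt{J(g)}\ge\Big(\sqrt\beta\sum\nolimits_{s\in\mathcal S}w_s(g)-\eta\Big)V.\label{eq:yes}
\end{gather}
Since $\mathcal D_\smp$ is symmetric,
\begin{equation}\label{eq:chain}
\|g\|_1\le\|g\|_{(N)}\le\sqrt{J(g)}\le V.
\end{equation}
The first future output residual at $\xi=0$ also has modulus at most $V$. By~\eqref{eq:ydata}, \eqref{eq:r0}, and~\eqref{eq:chain}, it follows that $N\Gamma\,|\sum_sw_s(g)-1|=O(V)$. With~\eqref{eq:scales}, this gives~\eqref{eq:sum}.

For~\eqref{eq:yes}, take the random set $X$ of Lemma~\ref{le:sets}(ii). Let $\mathcal I$ be the union of the segments $s\in\mathcal S$. For $t\in\mathcal I$, let $\omega(t)$ be the unique element of $X\cap S(t)$. Define $v\in\R^N$ and a noise sequence by
\[
v_i=\sum_{\omega\in X}\psi(\theta_\omega i),\qquad
\xi^\dd_t=\begin{cases}\chi_t\,\psi(\theta_{\omega(t)}t),&t\in\mathcal I,\\0,&t\notin\mathcal I.\end{cases}
\]
Then $\|\xi^\dd\|_\infty\le1$. Orthogonality gives $\|v\|^2=N\beta/\mu$, and also
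\[
\sum_{i=0}^{N-1}v_i\,\psi(\theta_{\omega}(t+i))=N\vartheta(\theta_\omega t)\qquad\forall\omega\in X.
\]
Hence $\sum_iv_i\xi^\dd_{t+i}$ equals $N\chi_t\vartheta(\theta_{\omega(t)}t)$ for $t\in\mathcal I$, and zero for $t\notin\mathcal I$, up to an error that~\eqref{eq:freeze} bounds by $\|v\|_1N/W\le\eta\|v\|$. Since all elements of $\Omega$ are equally likely to belong to $X$,
\[
\E\big[\chi_t\vartheta(\theta_{\omega(t)}t)\big]=\frac{a_t}{\mu|\Omega|}\qquad\forall t\in\mathcal I.
\]
Every realization satisfies $\sum_tg_t\sum_iv_i\xi^\dd_{t+i}\le\|v\|\,\|g\|_{(N)}$. Taking expectations gives
\[
\|g\|_{(N)}\ge\frac{N\Gamma}{\mu|\Omega|\,\|v\|}\sum_{s\in\mathcal S}w_s(g)-\eta\|g\|_1.
\]
The fraction equals $\sqrt\beta\,V$, so~\eqref{eq:yes} follows from~\eqref{eq:chain}.

\subsection{Completion of the Proofs}

\textit{Part (a).} Take $k=1$. If $\mathcal F_1$ is satisfiable, then every $g$ either has $J(g)>V^2$ or satisfies~\eqref{eq:sum} and~\eqref{eq:yes}. Thus $c_\smp\ge(1-O(\eta))V^2$. If $\mathcal F_1$ is unsatisfiable, then~\eqref{eq:no} applies. For $\eta$ sufficiently small in terms of $\delta$, an estimate as in (a) distinguishes the two cases, so $\mathrm P=\mathrm{NP}$.

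\textit{Part (b).} Take $k=\lceil1/\eta\rceil$. Given $k$ formulas, construct the instance and let $g$ be the output of the assumed algorithm. Compute all $w_s(g)$ within $\eta$, and let $s^\star$ have the smallest computed value.

Suppose that $\mathcal F_{s^\star}$ is unsatisfiable and all other formulas are satisfiable. By~\eqref{eq:no},
\begin{equation}\label{eq:contr}
J(g)\le\big(1-\tfrac{2\delta}\pi+O(\eta)\big)V^2,
\end{equation}
which is less than $V^2$ for small $\eta$. By~\eqref{eq:sum}, $w_{s^\star}(g)\le(1+O(\eta))/k+2\eta$, so the other weights add up to at least $1-O(\eta)$. Then~\eqref{eq:yes} gives $J(g)\ge(1-O(\eta))V^2$, which contradicts~\eqref{eq:contr} for small $\eta$. We have thus excluded one satisfiability vector in polynomial time, and (F3) gives $\mathrm P=\mathrm{NP}$. This proves Theorem~\ref{th:hard}.

\textit{Corollary~\ref{co:input}.} Use the construction of part (b) with $P_u=P_y=1$ and no initial trajectory. Apply segment $s$ of $\tilde z$ through actuator $s$, with the other actuators at zero. Append an isolated sample $\eta$ for each actuator in turn, so that the rank condition holds. Then~\eqref{eq:ydata}, \eqref{eq:no}, \eqref{eq:sum}, and~\eqref{eq:yes} hold with the same proofs. The $s$th component of the first input sample of $U_{\rm F}g$ is $N\Gamma w_s(g)+O(\eta\|g\|_1)$. If $J(g)\le V^2$, this equals $N\Gamma(w_s(g)+O(\eta))$ by~\eqref{eq:scales} and~\eqref{eq:chain}. Let $s^\star$ index the smallest component of the returned vector. The argument of part (b) shows that $\mathcal F_{s^\star}$ cannot be the only unsatisfiable formula, and (F3) applies again.\hfill$\square$

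\end{document}
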